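# A Sharp Threshold for Feature Collapse in Deep Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep subspace clustering learns representations and self-expressive coefficients together, and the representations tend to lose rank. PRO-DSC (Meng et al., 2025) counters this with a log-determinant term. Its noncollapse theorem gives a sufficient condition that depends on the unknown coefficients, covers only global minimizers, and uses a different normalization from the implementation. We determine the sharp threshold. Consider $N$ samples in dimension $2\le d\le N$, with log-determinant parameter $\alpha$, self-expressive weight $\gamma$, and $\rho=(d-1)/N$. If
$$\gamma<(1-\rho)^2\frac{\alpha^2}{\alpha+\rho},$$
then every second-order critical point has full rank, for every symmetric zero-diagonal coefficient matrix of spectral norm at most one. This holds under both Frobenius and unit-norm normalization, and the constant is optimal whenever $N\ge2(d-1)$. We also bound the smallest singular value, treat nonsymmetric coefficients, and give a necessary and sufficient condition for every coefficient matrix in the original setting. Finally, for a ridge plus block-diagonal regularizer, we give conditions on the hyper-parameters and dimensions alone under which every global minimizer is a union of orthogonal subspaces.

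## 1 Introduction

Subspace clustering groups points according to the linear subspaces that contain them. The self-expressive approach (Elhamifar & Vidal, 2013) writes each point as a combination of the others and clusters the graph of the coefficients. Deep variants (Ji et al., 2017) apply this idea to a representation that is learned along with the coefficients.

Haeffele et al. (2021) showed that this joint problem has degenerate optima. Meng et al. (2025) responded with PRO-DSC, which rewards the volume of the representation. Their main theorem says that optimal representations have full rank when the self-expressive weight is small enough.

Three questions remain. First, how large can the weight be? The known condition involves the learned coefficients and is only sufficient. Second, what happens at local minimizers, and under the unit-norm constraint used in practice? We show that the known condition is not sufficient under that constraint. Third, when is the representation a union of orthogonal subspaces? The existing statement assumes a coherence condition on the solution itself.

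**Contributions.**

1. Under Frobenius normalization and for arbitrary fixed coefficients, we show that all second-order critical points are global minimizers, and we characterize exactly when they collapse (Theorem 1).
2. Under either normalization, we give a noncollapse threshold that can be computed before training, and we prove that it is optimal (Theorems 2 and 3). This is our main result. As $d/N\to0$, it is four times the uniform threshold implied by the earlier theorem.
3. For an explicit regularizer, we describe all joint global minimizers and obtain orthogonal subspaces with no coherence assumption (Theorem 4).

## 2 Feature Collapse: Exact Criterion, Sharp Threshold, and Structure

We recall the model and then state our results. Proofs are in Appendix A.

### 2.1 Prerequisite

Let $Z=[z_1,\dots,z_N]\in\mathbb R^{d\times N}$, $C\in\mathbb R^{N\times N}$, $\alpha,\gamma>0$ and $\beta\ge0$. PRO-DSC minimizes
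$$\mathcal L(Z,C)=f_C(Z)+\beta\,r(C),\qquad f_C(Z)=-\tfrac12\log\det(I+\alpha Z^\top Z)+\tfrac\gamma2\|Z-ZC\|_F^2. \tag{1}$$
We consider two normalizations:
$$\text{(Fro)}\quad\|Z\|_F^2=N,\qquad\qquad\text{(Unit)}\quad\|z_j\|_2=1\ \text{ for all }j.$$
Write $G=Z^\top Z$, $M=(I-C)(I-C)^\top$ and $m=\min\{d,N\}$. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of $M$, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $Z$. Theorem 2 of Meng et al. (2025) states that, under (Fro), global minimizers of $f_C$ have rank $m$ if
$$\gamma\mu_N<\frac{\alpha^2}{\alpha+m/N}. \tag{2}$$

Their implementation uses (Unit). It obtains $C$ by Sinkhorn scaling of a symmetric matrix, with the diagonal set to zero. Its regularizer is the block-diagonal penalty $r_k(C)$ of Lu et al. (2018), the sum of the $k$ smallest Laplacian eigenvalues of $(|C|+|C|^\top)/2$. Thus $r_k(C)\ge0$, with equality exactly when the graph of $C$ has at least $k$ components.

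A *second-order critical point* (SOCP) of $f_C$ is a feasible $Z$ with zero Riemannian gradient and positive semidefinite Riemannian Hessian. If $(Z,C)$ is a local minimizer of (1), for any regularizer and any constraint on $C$, then $Z$ is an SOCP of $f_C$. Our results on SOCPs therefore apply to joint local minimizers.

### 2.2 An Exact Criterion under Frobenius Normalization

**Theorem 1 (Exact Criterion).** *Assume (Fro) and fix any $C$. Every SOCP of $f_C$ is a global minimizer, satisfies $GM=MG$, and has*
$$\sigma_i^2=\Big[\frac1{\gamma\mu_i+\nu}-\frac1\alpha\Big]_+,\qquad i=1,\dots,m, \tag{3}$$
*where $\nu>-\gamma\mu_1$ is the unique number for which these values sum to $N$. Its rank is $m$ if and only if*
$$\gamma(\mu_m-\mu_1)<\alpha\quad\text{and}\quad\sum_{i=1}^m\Big(\frac1{\alpha-\gamma(\mu_m-\mu_i)}-\frac1\alpha\Big)<N. \tag{4}$$
*In particular, $\gamma(\mu_m-\mu_1)<\alpha^2/(\alpha+(m-1)/N)$ suffices.*

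The last condition is weaker than (2). For global minimizers, the water-filling formula (3) appears in the proof of Meng et al. (2025). Theorem 1 extends it to all SOCPs and eliminates the multiplier from the rank condition.

Under (Unit) there are $N$ multipliers instead of one, and the conclusions change.

**Proposition 1.** *Assume (Unit). Let $N=d=17$, $\alpha=24$ and $\gamma=8$. Let $C_{1j}=1/4$ for $j\ge2$, with all other entries zero. Then (2) holds, but every critical point of $f_C$ is rank deficient.*

### 2.3 The Sharp Threshold

Fix an integer $1\le q<m$ and put $\rho=q/N$. We consider three classes of coefficient matrices, each with a constant $\theta$.

| Class | Assumption on $C$ | $\theta$ |
|---|---|---|
| (a) | symmetric, zero diagonal, spectral norm at most 1 | $(1-\rho)^2$ |
| (b) | nonnegative entries, row and column sums at most 1 | $1-4\rho$ |
| (c) | zero diagonal | $(1-\rho)/(1+\lVert C\rVert_F^2/N)$ |

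Exact Sinkhorn scaling preserves symmetry, so class (a) contains the coefficients of PRO-DSC. Class (b) drops symmetry. Class (c) also covers truncated Sinkhorn iterations. Let $\|M\|_\infty$ be the largest absolute row sum of $M$, which is at most 4 in class (b).

**Theorem 2 (Noncollapse).** *Let $C$ belong to one of these classes, and suppose that*
$$\gamma<\gamma_\theta:=\theta\,\frac{\alpha^2}{\alpha+\rho}. \tag{5}$$
*Under either normalization, every SOCP of $f_C$ has rank greater than $q$. In particular, $q=m-1$ gives full rank. Under (Unit), with $d\le N$ and $q=d-1$, every SOCP also satisfies*
$$\frac{\alpha^2\sigma_d^2}{1+\alpha\sigma_d^2}\ \ge\ \frac{\gamma_\theta-\gamma}{1+\xi},\qquad \xi=\big(19+10\|M\|_\infty\big)\Big(\frac1d+\frac1{\alpha N}\Big). \tag{6}$$

Write $\gamma_\star=(1-\rho)^2\alpha^2/(\alpha+\rho)$ for the threshold of class (a).

**Theorem 3 (Sharpness).** *Let $1\le q<d$ and $N\ge2q$. There are $C_0$ in class (a) and $Z_0$ of rank $q$ with unit columns such that the following hold under either normalization.*

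1. *If $\gamma\ge\gamma_\star$, then $Z_0$ is a global minimizer of $f_{C_0}$, and all global minimizers have rank at most $q$.*
2. *If $\gamma>\gamma_\star$, then $f_C(Z)\ge f_{C_0}(Z_0)$ for all feasible $Z$ and all $C$ in a neighborhood of $C_0$.*
3. *If $q$ divides $N$, then $C_0$ is doubly stochastic. For $\gamma>\gamma_\star$, the pair $(Z_0,C_0)$ is then a local minimizer of (1) with $r=r_k$, for all $k\le q$ and $\beta\ge0$.*
4. *If $q=d-1$, $2q$ divides $N$ and $\gamma<\gamma_\star$, then at some global minimizer of $f_{C_0}$ the left side of (6) is at most $(\gamma_\star-\gamma)/(1-\rho)^2$.*

**Remark 1.** Take unit-norm features, symmetric doubly stochastic coefficients with zero diagonal, and $r=r_k$. Let $q$ be a proper divisor of $N$ with $k\le q<d$. Then joint local minimizers of rank at most $q$ do not exist for $\gamma<\gamma_\star$, and they do exist for $\gamma>\gamma_\star$. Part 4 shows that (6) is optimal up to a factor tending to one as $d/N\to0$, $d\to\infty$ and $\alpha N\to\infty$.

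**Remark 2.** Global minimizers need not show this transition. Suppose that $d$ is a proper divisor of $N$ and $k\le d$. Jensen's inequality gives $\mathcal L\ge-\frac d2\log(1+\alpha N/d)$, with equality only if $ZZ^\top=(N/d)I$. The bound is attained by repeating each vector of an orthonormal basis $N/d$ times and expressing each sample as the average of its other copies. So joint global minimizers have full rank for every $\gamma$.

### 2.4 Structured Representations

Theorem 3 of Meng et al. (2025) obtains orthogonal subspaces by assuming that the inner product of $M$ with the off-block part of $G$ tends to zero. They leave open when this holds. The next theorem needs no assumption on the solution.

**Theorem 4 (Orthogonal Subspaces).** *Let $n=N/d>1$, $k\le\gcd(N,d)$, $\beta>0$, and*
$$0<\lambda<\lambda_0:=\frac12\Big(\frac{\alpha(n-1)}{1+\alpha n}\Big)^2.$$
*Under either normalization and for every $\gamma>0$, a pair $(Z,C)$ is a global minimizer of*
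$$f_C(Z)+\tfrac\lambda2\|C\|_F^2+\beta\,r_k(C)\quad\text{subject to}\quad\operatorname{diag}(C)=0 \tag{7}$$
*if and only if all of the following hold:*

1. *$Z$ has unit columns and $ZZ^\top=nI$;*
2. *the columns of $Z$ split into nonempty blocks $Z_1,\dots,Z_k$ with $Z_i^\top Z_j=0$ for $i\ne j$;*
3. *$C=\dfrac{\gamma}{\lambda+\gamma(n-1)}(G-I)$.*

*In particular, $G$ and $C$ are block diagonal, and a block of $N_j$ samples spans a subspace of dimension $dN_j/N$.*

**Remark 3.** Neither penalty can be dropped. Take $d=k=2$ and $N=6$, with two copies each of three unit vectors at mutual angles of $120^\circ$. Then $ZZ^\top=3I$, and no two columns are orthogonal. For $\lambda=0$, this $Z$ is globally optimal together with the $C$ that swaps the copies. For $\beta=0$, it is globally optimal by the proof of Theorem 4.

## 3 Numerical Comparison

We evaluate the thresholds at the hyper-parameters reported by Meng et al. (2025), where $N$ is the batch size and $\alpha=10d/N$. No networks are trained. Over symmetric doubly stochastic matrices with zero diagonal, the best uniform bound is $\mu_N\le4$. It is attained when two samples express each other. We use this bound in (2), and we take $q=d-1$ in $\gamma_\star$.

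| Dataset | $d$ | $N$ | $\gamma$ used | Uniform threshold from (2) | $\gamma_\star$ |
|---|---|---|---|---|---|
| CIFAR-10, ImageNet-Dogs | 128 | 1024 | 0.293 | 0.284 | 0.873 |
| CIFAR-20 | 256 | 1500 | 0.400 | 0.388 | 1.069 |
| CIFAR-100 | 128 | 1500 | 0.100 | 0.194 | 0.650 |
| TinyImageNet | 256 | 1500 | 0.133 | 0.388 | 1.069 |
| ImageNet-1k | 1024 | 2048 | 0.391 | 1.136 | 1.139 |

The uniform form of (2) covers three of the six settings, and only under (Fro). Theorem 2 covers all six under both normalizations. For CIFAR-10, (6) gives $\sigma_d^2>0.35$ at every SOCP.

Meng et al. interpret their observed phase transition using the estimate $\mu_N=1$. Our results show that the threshold so obtained is the correct worst-case one up to a factor $1-O(d/N)$ as $d\to\infty$.

## 4 Related Work

**Deep subspace clustering.** The closest work is Meng et al. (2025). Meng et al. (2026, Proposition 1) state its conclusions for a temporal variant with unit-norm features, by applying the (Fro) theorems to the subproblem with $C$ fixed. Our Proposition 1 shows that this transfer is not valid in general, although our example is not claimed to be a joint optimum of their model. Mrabah et al. (2026) prove block-diagonality for a projector model, assuming that the features already lie in independent subspaces.

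**Coding rate objectives.** With known labels, Yu et al. (2020) show that optimal coding rate reduction yields orthogonal subspaces, and Wang et al. (2024) describe its landscape. In Theorem 4 the partition is also optimized. The proof starts from the closed form for zero-diagonal ridge regression (Lu et al., 2012). The optimal features are unit-norm tight frames, as for the frame potential (Benedetto & Fickus, 2003).

**Low-rank factorization.** That rank-deficient SOCPs yield positive semidefinite dual matrices is known (Burer & Monteiro, 2003; Journée et al., 2010; Boumal et al., 2016). Averaging a Hessian over random tangent directions is also an established technique (Mei et al., 2017). Our addition is to test the dual matrix against a correlation matrix built from $C$. This removes the unknown multipliers and gives the optimal constant.

## 5 Conclusion

We found the weight at which collapsed solutions first appear in PRO-DSC with symmetric coefficients, and we bounded the smallest singular value below that weight. The guarantee covers local minimizers and unit-norm features, and it can be checked before training. With a small ridge penalty and compatible dimensions, orthogonal subspaces follow from optimality alone.

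## References

- J. Benedetto and M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.
- N. Boumal, V. Voroninski, and A. Bandeira. The non-convex Burer–Monteiro approach works on smooth semidefinite programs. *NeurIPS*, 2016.
- S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 2003.
- E. Elhamifar and R. Vidal. Sparse subspace clustering: Algorithm, theory, and applications. *IEEE TPAMI*, 2013.
- B. Haeffele, C. You, and R. Vidal. A critique of self-expressive deep subspace clustering. *ICLR*, 2021.
- A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. *Amer. J. Math.*, 1954.
- P. Ji, T. Zhang, H. Li, M. Salzmann, and I. Reid. Deep subspace clustering networks. *NeurIPS*, 2017.
- M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optim.*, 2010.
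- C. Lu et al. Robust and efficient subspace segmentation via least squares regression. *ECCV*, 2012.
- C. Lu, J. Feng, Z. Lin, T. Mei, and S. Yan. Subspace clustering by block diagonal representation. *IEEE TPAMI*, 2018.
- S. Mei, T. Misiakiewicz, A. Montanari, and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.
- X. Meng, Z. Huang, W. He, X. Qi, R. Xiao, and C.-G. Li. Exploring a principled framework for deep subspace clustering. *ICLR*, 2025. arXiv:2503.17288.
- X. Meng, Z. Huang, Z. Tong, and C.-G. Li. Jointly learning structured representations and stabilized affinity for human motion segmentation. arXiv:2605.05753, 2026.
- N. Mrabah et al. LoomSC: Scalable deep subspace clustering with projector factorization and exact spectral reduction. arXiv:2610.10266, 2026.
- P. Wang et al. A global geometric analysis of maximal coding rate reduction. *ICML*, 2024.
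- Y. Yu, K. H. R. Chan, C. You, C. Song, and Y. Ma. Learning diverse and discriminative representations via the principle of maximal coding rate reduction. *NeurIPS*, 2020.

## Appendix A: Proofs of Main Results

Let $g_i$ denote the eigenvalues of $G$, and set
$$h(g)=\frac\alpha{1+\alpha g},\qquad H=\alpha(I+\alpha G)^{-1},\qquad F=HG=I-H/\alpha.$$
Then $0\prec H\preceq\alpha I$, $0\preceq F\preceq I$ and $F\preceq\alpha G$. The symbol $\circ$ denotes the entrywise product, which preserves positive semidefiniteness. By the Schur–Horn theorem (Horn, 1954), for all integers $1\le q\le N$ there is a real $N\times N$ orthogonal projector of rank $q$ with constant diagonal $q/N$.

**Lemma A1.** *At an SOCP there is a diagonal matrix $D$, equal to a scalar matrix $\nu I$ under (Fro), such that $S=\gamma M-H+D$ satisfies $ZS=0$ and*
$$\langle S,V^\top V\rangle+\operatorname{tr}(ZHZ^\top VHV^\top)+\operatorname{tr}\big((HZ^\top V)^2\big)\ge0 \tag{8}$$
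*for every tangent direction $V$. If $\operatorname{rank}Z<d$, then $S\succeq0$.*

*Proof.* We have $2f_C=-\log\det(I+\alpha G)+\gamma\langle M,G\rangle$. The Lagrangian $f_C+\frac12\langle D,G-I\rangle$ has gradient $ZS$. Its second derivative along $V$ is $\langle S,V^\top V\rangle+\frac12\operatorname{tr}(H\Delta H\Delta)$, where $\Delta=Z^\top V+V^\top Z$. Expanding gives (8).

If $\operatorname{rank}Z<d$, choose a unit vector $e$ with $Z^\top e=0$. For any $x$, the direction $V=ex^\top$ is tangent under both normalizations, and (8) reads $x^\top Sx\ge0$. ∎

### Proof of Theorem 1

Since $GS=SG=0$, and $G$ commutes with $H$ and $\nu I$, it commutes with $M$. Choose a common orthonormal eigenbasis $u_i$, with eigenvalues $g_i$ and $\mu_i$.

Suppose that $g_i>0=g_j$. Rotating $u_i$ toward $u_j$ by an angle $t$ gives a feasible curve, along which $f_C$ changes by $\frac\gamma2g_i(\mu_j-\mu_i)\sin^2t$. Second-order criticality forces $\mu_i\le\mu_j$. We may therefore order the basis so that the $\mu_i$ are nondecreasing and $g_i>0$ exactly for $i\le s$, where $s=\operatorname{rank}Z\ge1$.

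For $i\le s$, the equation $GS=0$ gives $\gamma\mu_i+\nu=h(g_i)>0$. If $s<m$, then $S\succeq0$ gives $\gamma\mu_i+\nu\ge\alpha$ for $i>s$. This proves (3).

The function
$$\Phi(t)=\sum_{i\le m}\big[(\gamma\mu_i+t)^{-1}-\alpha^{-1}\big]_+$$
is continuous on $(-\gamma\mu_1,\infty)$. It decreases from $\infty$ to $0$, strictly so while it is positive. Hence $\Phi(\nu)=N$ determines $\nu$, and all SOCPs have the same objective value. A global minimizer exists by compactness and is an SOCP, so all SOCPs are global minimizers.

The rank is $m$ exactly when $\nu<\alpha-\gamma\mu_m$. This is equivalent to $\alpha-\gamma\mu_m>-\gamma\mu_1$ together with $\Phi(\alpha-\gamma\mu_m)<N$, which is (4). The $m$-th summand in (4) is zero. Under the last condition of the theorem, each of the other summands is less than $N/(m-1)$. ∎

### Proof of Proposition 1

Here $M_{11}=2$, $M_{1j}=-1/4$ for $j\ge2$, and the remaining principal block of $M$ is the identity. Thus $\mu_N=(3+\sqrt5)/2$ and $\gamma\mu_N<21<24^2/25$, so (2) holds.

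Suppose that a critical point has full rank. Then $ZS=0$ gives $S=0$. Hence $H_{1j}=-2$ for $j\ge2$, and $H_{ij}=0$ for distinct $i,j\ge2$. The matrix $H^{-1}=G+I/24$ has constant diagonal $v=25/24$. The entries $(j,1)$, $(j,j)$ and $(1,1)$ of $HH^{-1}=I$ give
$$H_{jj}G_{1j}=2v,\qquad H_{jj}v=1+2G_{1j},\qquad H_{11}v=1+2\sum_{j\ge2}G_{1j}.$$
The first two equations imply $G_{1j}>0$ and $G_{1j}(1+2G_{1j})=2v^2>2$, so $G_{1j}>3/4$. The third then gives $H_{11}>24$, contradicting $H\preceq\alpha I$. ∎

### Proof of Theorem 2

Call a symmetric matrix $X$ a *$(\kappa,\tau)$-certificate* if
$$X_{jj}=1\ \text{ for all }j,\qquad0\preceq X\preceq\kappa I,\qquad\langle M,X\rangle\le\tau N.$$
Its *margin* is $\eta=\alpha^2(1-\kappa\rho)/(\alpha+\rho)-\gamma\tau$.

**Lemma A2.** *If a certificate has positive margin, then every SOCP has rank greater than $q$, under either normalization.*

*Proof.* Under both normalizations, $\langle D,X-G\rangle=0$. Also $\langle S,G\rangle=0$ and $\langle M,G\rangle\ge0$. Using $H=\alpha(I-F)$, we get
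$$\langle S,X\rangle=\langle\gamma M-H,X-G\rangle\le\gamma\tau N-\alpha N+(1+\kappa\alpha)\operatorname{tr}F.$$
The eigenvalues of $F$ are $\alpha g_i/(1+\alpha g_i)$. This function of $g_i$ is increasing and concave, and $\sum_ig_i=N$. So the largest $q$ eigenvalues of $F$ sum to at most $N\alpha\rho/(\alpha+\rho)$. Writing $b$ for the sum of the others, we obtain
$$\langle S,X\rangle\le-N\eta+(1+\kappa\alpha)b. \tag{9}$$
If $\operatorname{rank}Z\le q$, then $b=0$, and $S\succeq0$ by Lemma A1. This contradicts (9). ∎

**Lemma A3.** *Assume (Unit), $d\le N$, $q=d-1$ and $\gamma\le\alpha$. If a certificate has $\kappa\le4$ and margin $\eta>0$, then every SOCP satisfies $\alpha^2\sigma_d^2/(1+\alpha\sigma_d^2)\ge\eta/(1+\xi)$.*

*Proof.* Put $\varepsilon=\sigma_d^2$, $h=h(\varepsilon)$ and $L=\|M\|_\infty$. In (9) we now have $b=h\varepsilon$.

From $(SG)_{jj}=0$ we get $D_{jj}=F_{jj}-\gamma(MG)_{jj}$. Here $0\le F_{jj}\le\alpha$, and $|(MG)_{jj}|\le L$ because $|G_{ij}|\le1$. Since $0\preceq H\preceq\alpha I$ and $\|M\|_2\le L$, it follows that
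$$\|S\|_2\le\alpha+2\gamma L\le\alpha(1+2L).$$
Each column of $X$ has norm at most 2, because $X^2\preceq4X$.

Let $e$ be a unit eigenvector of $ZZ^\top$ with eigenvalue $\varepsilon$. Put $y=Z^\top e$ and $Y=\operatorname{Diag}(y)$, so that $\|y\|^2=\varepsilon$ and $Hy=hy$. Draw $x\sim\mathcal N(0,X)$, and let $V$ have columns $x_jp_j$, where $p_j=e-y_jz_j$. Since $p_j\perp z_j$, the direction $V$ is tangent. We bound the expectations of the three terms in (8).

*First term.* We have $p_i^\top p_j=1-y_i^2-y_j^2+y_iy_jG_{ij}$. The matrix $Y(X\circ G)Y$ is positive semidefinite with trace $\varepsilon$. Hence the expectation is
$$\langle S,X\rangle-2\sum_jy_j^2(SX)_{jj}+\langle S,Y(X\circ G)Y\rangle\le\langle S,X\rangle+5\|S\|_2\,\varepsilon.$$

*Second term.* The matrix $B=ZHZ^\top$ satisfies $0\preceq B\preceq I$ and $Be=be$. Thus
$$p_j^\top Bp_j=b-2by_j^2+y_j^2z_j^\top Bz_j\le b+y_j^2.$$
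Since $H\preceq\alpha I$, the expectation is at most $\alpha\sum_jp_j^\top Bp_j\le\alpha(Nb+\varepsilon)$.

*Third term.* The $(i,j)$ entry of $HZ^\top V$ is $(hy_i-F_{ij}y_j)x_j$. The matrix $Y(X\circ F)Y$ is positive semidefinite with trace at most $\alpha\varepsilon$. Hence the expectation is
$$h^2y^\top Xy-2h\sum_jy_j^2(XF)_{jj}+\langle F,Y(X\circ F)Y\rangle\le4h^2\varepsilon+4h\varepsilon+\alpha\varepsilon\le4\alpha b+5\alpha\varepsilon.$$

Adding these bounds and using (8) and (9) gives
$$N\eta\le(\alpha N+1+8\alpha)b+(11+10L)\alpha\varepsilon.$$
Since $\varepsilon\le N/d$, we have $\alpha\varepsilon=b(1+\alpha\varepsilon)\le b(1+\alpha N/d)$. Also $1+8\alpha\le8(1+\alpha N/d)$. Therefore $\eta\le\alpha b(1+\xi)$, which is the claim. ∎

It remains to construct a certificate for each class.

*Class (a).* Let $t=(1-\rho)/(1+\rho)$ and $X=I+tC$. This matrix has unit diagonal, and $0\preceq X\preceq\kappa I$ with $\kappa=2/(1+\rho)$. For each eigenvalue $c\in[-1,1]$ of $C$, the arithmetic–geometric mean inequality applied to $t(1-c)$ and $1+tc$ gives
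$$(1-c)(1+tc)\le\frac{(1+t)^2}{4t}=\frac1{1-\rho^2}.$$
Multiply by $1-c\ge0$ and sum over the eigenvalues. Since $\operatorname{tr}C=0$, this yields $\langle M,X\rangle\le N/(1-\rho^2)$. So we may take $\tau=1/(1-\rho^2)$.

*Class (b).* Let $R=(I-C/2)^{-1}=\sum_{\ell\ge0}(C/2)^\ell$. Its entries are nonnegative, its diagonal entries are at least 1, and its row and column sums are at most 2. Hence $\|R\|_2\le2$ and $\sum_{i\ne j}R_{ij}^2\le1$ for each $j$. The map
$$\delta\longmapsto\Big(R_{jj}^{-2}\Big(1-\sum_{i\ne j}\delta_iR_{ij}^2\Big)\Big)_{j=1}^N$$
therefore sends $[0,1]^N$ into itself. By Brouwer's theorem it has a fixed point $\delta$. The matrix $X=R^\top\operatorname{Diag}(\delta)R$ then has unit diagonal and satisfies $0\preceq X\preceq4I$. Since $R(I-C)=2I-R$,
$$\langle M,X\rangle=\sum_i\delta_i\Big(4-4R_{ii}+\sum_jR_{ij}^2\Big)\le\operatorname{tr}X=N.$$
So we may take $(\kappa,\tau)=(4,1)$.

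*Class (c).* Take $X=I$, $\kappa=1$ and $\tau=\operatorname{tr}M/N=1+\|C\|_F^2/N$.

In every class, $\kappa\le4$, $\tau\ge1$ and $(1-\kappa\rho)/\tau=\theta\le1$. Under (5) we therefore have $\gamma<\alpha$ and $\eta=\tau(\gamma_\theta-\gamma)\ge\gamma_\theta-\gamma>0$. Lemmas A2 and A3 complete the proof. ∎

### Proof of Theorem 3

Let $P$ be an orthogonal projector of rank $q$ with constant diagonal $\rho$. If $q$ divides $N$, take $P$ to average over $q$ blocks of equal size. Define $C_0$ and choose $Z_0$ by
$$C_0=\frac{P-\rho I}{1-\rho},\qquad Z_0^\top Z_0=P/\rho.$$
Then $Z_0$ has unit columns and rank $q$. The matrix $C_0$ has zero diagonal and eigenvalues $1$ and $-\rho/(1-\rho)\ge-1$, so it lies in class (a). Its matrix $M$ is $(I-P)/(1-\rho)^2$, and $2f_{C_0}(Z_0)=-q\log(1+\alpha/\rho)$.

Put $\nu_0=h(1/\rho)$, so that $\alpha-\nu_0=\alpha^2/(\alpha+\rho)$. Consider any $C$ with
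$$\gamma\mu_{q+1}\ge\alpha-\nu_0, \tag{10}$$
and any feasible $Z$, with $g_1\ge\dots\ge g_N$. Von Neumann's trace inequality gives
$$\gamma\langle M,G\rangle\ge\gamma\sum_i\mu_ig_i\ge(\alpha-\nu_0)\sum_{i>q}g_i.$$
For $i\le q$, convexity gives $-\log(1+\alpha g_i)\ge-\log(1+\alpha/\rho)-\nu_0(g_i-1/\rho)$. Since $\sum_{i\le q}(g_i-1/\rho)=-\sum_{i>q}g_i$, we obtain
$$2f_C(Z)\ge2f_{C_0}(Z_0)+\sum_{i>q}\big(\alpha g_i-\log(1+\alpha g_i)\big).$$
The last sum is nonnegative, and it is positive if $\operatorname{rank}Z>q$.

For $C=C_0$, condition (10) is exactly $\gamma\ge\gamma_\star$. This proves part 1. If $\gamma>\gamma_\star$, then (10) holds near $C_0$ by continuity of eigenvalues, which proves part 2. For the block choice of $P$, the matrix $C_0$ is doubly stochastic and has $q$ components. Then $r_k(C_0)=0\le r_k(C)$, and part 3 follows.

For part 4, apply Theorems 1 and 2 under (Fro). The optimal nonzero eigenvalues of $G$ are some $g$, repeated $q$ times, and some $\varepsilon>0$. They satisfy
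$$qg+\varepsilon=N,\qquad h(\varepsilon)=h(g)+\gamma/(1-\rho)^2.$$
The blocks have even size, so there is $v\in\ker P$ with entries $\pm N^{-1/2}$. The Gram matrix $gP+\varepsilon vv^\top$ attains the optimal value and has unit diagonal. It is therefore optimal under (Unit) as well. Since $g\le1/\rho$, we have $h(g)\ge\nu_0$, and
$$\frac{\alpha^2\varepsilon}{1+\alpha\varepsilon}=\alpha-h(\varepsilon)\le\frac{\gamma_\star-\gamma}{(1-\rho)^2}.\qquad∎$$

### Proof of Theorem 4

Put $a=\gamma/\lambda$, $K=(I+aG)^{-1}$ and $T=\operatorname{tr}K$. Let $x$ be column $j$ of $I-C$, so that $x_j=1$. This column contributes $\lambda(x^\top K^{-1}x-1)$ to $\gamma\|Z-ZC\|_F^2+\lambda\|C\|_F^2$. The contribution is uniquely minimized by $x_i=K_{ij}/K_{jj}$. Hence
$$\gamma\|Z-ZC\|_F^2+\lambda\|C\|_F^2\ge\lambda\sum_j\Big(\frac1{K_{jj}}-1\Big)\ge\lambda\Big(\frac{N^2}T-N\Big). \tag{11}$$
Equality holds throughout exactly when $C_{ij}=-K_{ij}/K_{jj}$ for $i\ne j$ and $K$ has constant diagonal.

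Let $g_1,\dots,g_d$ be the largest $d$ eigenvalues of $G$. Their mean is $n$. Define
$$W=\sum_{i\le d}\frac{(g_i-n)^2}{(n-1)(n-1+g_i)},\qquad T_0=N\,\frac{1+a(n-1)}{1+an}.$$
Thus $T_0$ is the value of $T$ when $g_1=\dots=g_d=n$. Using $\sum_{i\le d}(g_i-n)=0$, we find
$$T-T_0=\sum_{i\le d}\frac{a^2(g_i-n)^2}{(1+ag_i)(1+an)^2}.$$
Convexity of $1/T$ now gives
$$\frac{N^2}T\ge\frac{N^2}{T_0}-\sum_{i\le d}\frac{a^2(g_i-n)^2}{(1+ag_i)(1+a(n-1))^2}\ge\frac{N^2}{T_0}-W. \tag{12}$$
The last step uses $1+a(n-1)\ge a(n-1)$ and $(1+ag)(1+a(n-1))\ge a(n-1+g)$.

For $u>0$, we have $u-1-\log u=\int_1^u\frac{t-1}t\,dt\ge\frac{(u-1)^2}{2\max\{1,u\}}$. Apply this with $u=(1+\alpha g_i)/(1+\alpha n)$ and sum over $i\le d$ to get
$$d\log(1+\alpha n)-\log\det(I+\alpha G)\ge\sum_{i\le d}\frac{\alpha^2(g_i-n)^2}{2(1+\alpha n)(1+\alpha\max\{g_i,n\})}\ge\lambda_0W. \tag{13}$$
The last step uses
$$\frac{1+\alpha\max\{g,n\}}{n-1+g}\le\frac{1+\alpha n}{n-1}.$$
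This is immediate for $g\le n$. For $g>n$, it follows from $(1+\alpha g)/g\le(1+\alpha n)/n$.

By (11)–(13), twice the objective in (7) is at least
$$L_0+(\lambda_0-\lambda)W+2\beta r_k(C),\qquad L_0=-d\log(1+\alpha n)+\lambda(N^2/T_0-N).$$
Both (12) and (13) are equalities when $W=0$. So twice the objective equals $L_0$ exactly when $W=0$, equality holds in (11), and $r_k(C)=0$.

The condition $W=0$ means $ZZ^\top=nI$, and then $K=I-aG/(1+an)$. In that case, equality in (11) means that $Z$ has unit columns and that $C$ is given by condition 3. The off-diagonal supports of $C$ and $G$ then coincide, so $r_k(C)=0$ is equivalent to condition 2.

It remains to show that these conditions can be met. Let $p=\gcd(N,d)\ge k$. Take the direct sum of $p$ orthogonal projectors, each of size $N/p$ and rank $d/p$, with constant diagonal $1/n$. Multiplying it by $n$ gives a Gram matrix that satisfies conditions 1 and 2. Thus $L_0/2$ is the minimum, and the characterization follows.

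Finally, each diagonal block of $G/n$ is a projector of trace $N_j/n$. Its rank is therefore $dN_j/N$. ∎

## Appendix B: Limitations

As in the earlier theory, $Z$ and $C$ are free variables. Our results do not address critical points in network parameters, or agreement between the learned blocks and ground-truth labels.

The threshold is exact for class (a) whenever $N\ge2q$. Within the doubly stochastic matrices, we prove exactness only when $q$ also divides $N$. In that case the best constant for the nonsymmetric class (b) lies between $1-4\rho$ and $(1-\rho)^2$, and we have not determined it.

Theorem 4 concerns global minimizers with signed coefficients. It requires the ridge term and $k\le\gcd(N,d)$, and it allows the $k$ blocks to split further.
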